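# High-Accuracy Low-Rank Approximation with Limited Memory Needs Polynomially Many Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes are needed to compute a near-optimal rank $k$ approximation of an $m\times n$ matrix $M$, $m\le n$, whose columns arrive in an arbitrary order. For small $\varepsilon$ and $k\le m/2$, every randomized algorithm that keeps $S\ge km$ bits and reaches operator norm error $(1+\varepsilon)s_{k+1}(M)$ must make $\Omega(\varepsilon^{-1/2}\log(c\varepsilon^2m^2/S))$ passes, where $c>0$ is a constant. Nothing is assumed about how the algorithm uses its memory. Chebyshev subspace iteration matches this bound. For polynomially bounded integer inputs, and up to one unit of additive error, the optimal number of passes is $\Theta(\varepsilon^{-1/2}\log(m^2/S))$ whenever $kn\varepsilon^{-1/2}\log^2 n\lesssim S\le\varepsilon^3m^2/\log n$.

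For relative Frobenius error $\varepsilon\ge k/m$, the relevant parameter is $X=k^2/(\varepsilon^2S)$. With $S\ge km$ bits, $\Omega(X^{1/6})$ passes are necessary. With $O(S)$ words and $S\ge k(m+n)$, a new algorithm needs $\tilde O(1+X^{1/4})$ passes. The lower bounds come from an entropy form of the Busemann–Straus–Grinberg inequality of convex geometry.

## 1 Introduction

A rank $k$ approximation of an $m\times n$ matrix $M$ is described by $k(m+n)$ numbers. Yun, Lelarge and Proutiere [YLP15] call a streaming algorithm *memory optimal* when it uses space of this order. For matrices with entries in $[0,1]$, their algorithm SLA is memory optimal and makes two passes when the columns come in an arbitrary order. It recovers the best rank $k$ approximation $M^{(k)}$ when the noise level $s_{k+1}(M)$ is negligible.

This paper studies what limited memory costs when the noise is not negligible and the accuracy is prescribed. Iterative methods then keep the memory small but read the matrix many times. A streaming algorithm is far more general than an iterative method, since it may sample, sketch, or store any nonlinear summary of the data. We show that for the operator norm, over a wide range of memory sizes, this freedom saves at most a constant factor in the number of passes.

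We consider three requirements on an output $\hat M$ of rank at most $k$:

- **(Op)** $\|M-\hat M\|_2\le(1+\varepsilon)s_{k+1}(M)$.
- **(Sig)** $\|\hat M-M^{(k)}\|_F^2\le\frac12\|M^{(k)}\|_F^2$ whenever $s_{k+1}(M)\le(1-\varepsilon)s_k(M)$.
- **(Fr)** $\|M-\hat M\|_F^2\le(1+\varepsilon)\|M-M^{(k)}\|_F^2$.

The second one treats $M^{(k)}$ as a signal to be recovered, as in [YLP15].

The lower bounds are stated in Theorem 5. In summary, let $\varepsilon\le10^{-5}$, $k\le m/100$ and $S\ge km$. An algorithm with $S$ bits of memory that works for every column order needs, for (Op), (Sig) and (Fr) respectively, at least

$$
\frac{c}{\sqrt\varepsilon}\log\frac{c\varepsilon^2m^2}{S},\qquad
\frac{c}{\sqrt\varepsilon}\log\frac{c\varepsilon m^2}{S},\qquad
c\min\Big\{\Big(\frac{k^2}{\varepsilon^2S}\Big)^{1/6},\frac{m}{\sqrt S}\Big\}
\tag{1}
$$

passes. For example, fix $\alpha\in(0,1)$. Recovering the top singular vector of an $m\times m$ matrix with gap $m^{\alpha-1}$, using $m\,\mathrm{polylog}(m)$ bits, takes $\Omega(m^{(1-\alpha)/2}\log m)$ passes.

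The first bound in (1) is tight in the range given in Corollary 10. The second is matched by the same iteration, with memory counted in words, when $S$ is polynomially smaller than $\varepsilon m^2$ (Theorem 6).

For (Fr), we give an algorithm that makes $\tilde O(\nu)$ passes with $O(k(m+n))+\tilde O(k^2/(\varepsilon^2\nu^4))$ words, for any $\nu\ge1$ (Theorem 9). When $k/\varepsilon\le n$, it is memory optimal with $\tilde O(\varepsilon^{-1/4})$ passes, which improves on the $\tilde O(\varepsilon^{-1/3})$ passes of Krylov methods. Our exponents for (Fr), $1/6$ and $1/4$, do not match.

**Model.** In the *bit model*, the entries of $M$ are integers of magnitude at most $m^{20}$, and (Op) is required only up to an additive error of $1$. The algorithm keeps $S$ bits from one column to the next. Computation and random bits are free, and $\hat M$ is determined by the final state and the random bits. On every input, the algorithm must succeed with probability $2/3$. In the *word model*, as in [YLP15], a real number occupies one unit of memory.

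**Notations.** We assume $m\le n$. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $\lambda_i=s_i(M)^2$. We set $\tau=\|M-M^{(k)}\|_F^2$. When $\tau>0$, $\tilde O$ hides powers of $\log(n\|M\|_F^2/(\varepsilon\tau))$. The orthogonal projector onto a subspace $A$ is $P_A$. The Ritz values and vectors of a symmetric matrix on a subspace are the eigenvalues and eigenvectors of its compression to that subspace. $T_q$ is the Chebyshev polynomial of degree $q$. Entropy $H$ and mutual information $I$ are in nats.

## 2 Related Work

**One or two passes.** In one pass, (Fr) requires memory of order $km/\varepsilon$ even to find the column space [Woo14], and $O(k(m+n)/\varepsilon)+\mathrm{poly}(k/\varepsilon)$ words suffice for both factors [BWZ16]. Boutsidis, Woodruff and Zhong [BWZ16] also find the column space in two passes with $O(km)+\mathrm{poly}(k/\varepsilon)$ words. By (1), a polynomial additive term remains necessary with polynomially many passes. Price and Xun [PX24] prove one-pass memory bounds for the top eigenvector. Dagan, Kur and Shamir [DKS19] do so for approximate null vectors, and their argument also involves pairs of random subspaces.

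**Many passes.** Block Krylov iteration achieves (Op) in $O(\varepsilon^{-1/2}\log n)$ passes [MM15]. Bakshi, Clarkson and Woodruff [BCW22] achieve (Fr) in $\tilde O(\varepsilon^{-1/3})$ passes with $O(nk\varepsilon^{-1/3})$ words. Algorithm 1 below is a restarted form of classical Chebyshev subspace iteration [Rut70]. We include it to obtain the right dependence on the memory.

**Lower bounds for restricted algorithms.** The closest results concern algorithms that see $M$ only through matrix–vector products. In that model, Simchowitz, El Alaoui and Recht [SER18] prove that PCA needs $\Omega(\log m/\sqrt{\mathrm{gap}})$ products. Bakshi and Narayanan [BN23] prove that (Op) needs $\Omega(\varepsilon^{-1/2}\log m)$. Kacham and Woodruff [KW23] allow $m^{2-\beta}$ linear measurements per round and obtain $\Omega(\log m/\log\log m)$ rounds.

The idea that information about a planted vector grows at most geometrically is taken from [SER18]. These results do not cover general streaming algorithms, and we know of no earlier pass bound polynomial in $1/\varepsilon$ for such algorithms when they can store their output.

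**Tools.** Proposition 11 is due to Busemann and Straus [BS60] and to Grinberg [Gri91]. Turning a norm inequality into an entropy inequality is a standard duality [CC09]. Lemma 3 is a variant of the comparison between internal and external information [BBCR10]. Klartag and Regev [KR11] used averages over random subspaces for a different communication problem.

Algorithm 2 combines rational filters [Pol09] with sketches whose size depends on the stable rank [CNW16]. Its linear solver is close in spirit to multi-level sketched preconditioning [DMY25].

## 3 Lower Bounds on the Number of Passes

We cut the stream in two and give the parts to Alice and Bob. An algorithm with $p$ passes and $S$ bits then becomes a protocol with $2p$ alternating messages of $S$ bits, the last of which is the final state. The argument has three steps:

1. We hide a direction $u$ in the intersection of two random subspaces.
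2. We show that a message multiplies the information about $u$ by a factor close to one, up to a small additive term.
3. We show that a good low-rank approximation reveals much information about $u$.

All proofs are in the supplementary material.

### 3.1 Step 1: Two subspaces sharing one direction

Fix an integer $N$ and $\gamma\in(0,1/2]$ such that $d=(1-\gamma)N/2$ is an integer. Draw $u$ uniformly from the unit sphere of $\mathbb R^N$. Given $u$, draw $A$ and $B$ independently and uniformly among the $d$-dimensional subspaces containing $u$. Alice receives $A$ and Bob receives $B$.

The matrix $M_0=[P_A,P_B]$ satisfies $M_0M_0^\top=P_A+P_B$. Its top left singular vector is $u$, and the gap is of order $\gamma^2$. Let $g=\gamma^2/64$.

**Lemma 1** *If $\gamma^2N\ge400$, then with probability at least $0.999$, $\|P_A+P_B-2uu^\top\|_2\le2(1-g)$.*

### 3.2 Step 2: The information carried by a message

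The key lemma concerns any summary $\Pi$ of the data. It says that a player who already knows $A$ still gains from $\Pi$ about a fraction $d/N$ of what an outsider gains. What $\Pi$ says about $A$ itself enters only after division by $N$.

**Lemma 2** *For every finitely valued random variable $\Pi$ defined jointly with $(u,A)$,*

$$
\frac dN\,I(u;\Pi)\le I(u;\Pi\mid A)+\frac{I(A;\Pi)}{N}.
$$

For a transcript, the two players together gain no more than the outsider.

**Lemma 3** *If $\Pi$ is the transcript of a deterministic protocol, then $I(u;\Pi\mid A)+I(u;\Pi\mid B)\le I(u;\Pi)$.*

Since $d/N$ is close to $1/2$, the two lemmas force each player's gain to stay close to half of $I(u;\Pi)$. A player learns nothing from her own message, so that message cannot increase $I(u;\Pi)$ by much.

**Theorem 4** *Consider a randomized protocol with $R$ messages of $S$ bits each. Let $Q$ be an orthogonal projector of rank at most $k$, determined by the transcript and the random bits. Then*

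$$
\mathbb E\|Qu\|^2\le\frac{2k}{N}+\frac{8S}{\gamma^2N^2}\Big(\frac{1+\gamma}{1-\gamma}\Big)^R .
$$

### 3.3 Step 3: From the hidden direction to low-rank approximation

For (Op) and (Sig), we take $\gamma$ of order $\sqrt\varepsilon$ and $N$ of order $m$. For (Fr), we take $\gamma$ of order $1/p$ and plant $k$ common directions. Missing them adds about $k\gamma^2$ to an optimal error of about $N$, so we can afford $N$ of order $k/(\varepsilon p^2)$.

**Theorem 5** *There is a constant $c>0$ such that the following holds for every $p$-pass algorithm in the bit model with $S\ge km$.*

*(i) If it achieves (Op) with $\varepsilon\le10^{-5}$ and $k\le m/2$, then $p\ge c\,\varepsilon^{-1/2}\log(c\varepsilon^2m^2/S)$.*

*(ii) If it achieves (Sig) with $\varepsilon\le10^{-5}$ and $k\le m/100$, then $p\ge c\,\varepsilon^{-1/2}\log(c\varepsilon m^2/S)$.*

*(iii) If it achieves (Fr) with $\varepsilon<1$, then $S\ge c\min\{k^2/(\varepsilon^2p^6),\ m^2/p^2\}$.*

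## 4 Streaming Algorithms

### 4.1 Operator norm and signal recovery

Let $\Gamma=MM^\top$. Since $\Gamma$ is a sum over the columns of $M$, one pass multiplies $\Gamma$ by an $m\times b$ matrix within $O(bm)$ words. Algorithm 1 locates $\lambda_{k+1}$ with increasing precision and then applies one last filter.

---

**Algorithm 1** Restarted Chebyshev iteration

**Input:** $M$, $k$, $\varepsilon$, block size $b$

1. Draw an $m\times b$ matrix $\Omega$ of independent signs. Set $e=\varepsilon/4$ and $\delta=1/2$.
2. $\mu\leftarrow$ the $(k+1)$-th Ritz value of $\Gamma$ on the range of $\Gamma^q\Omega$, with $q=\Theta(\log(2m/b))$. If this range has dimension at most $k$, output the projection of $M$ onto it.
3. **While** $\delta>e/2$:
   - $\theta\leftarrow(1-\delta)\mu$ and $q\leftarrow\Theta(\delta^{-1/2}\log(m/(b\delta)))$;
   - $\mu\leftarrow$ the $(k+1)$-th Ritz value on the range of $T_q(2\Gamma/\theta-I)\Omega$;
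   - $\delta\leftarrow\delta/2$.
4. $\theta\leftarrow\mu/(1-\delta)$ and $q\leftarrow\Theta(e^{-1/2}\log(m/(be)))$.
5. $P\leftarrow$ the projector onto the top $k$ Ritz vectors on the range of $T_q(2\Gamma/\theta-I)\Omega$.

**Output:** $\hat M=PM$, in factored form

---

**Theorem 6** *There is a constant $c_1$ such that, for $c_1k\le b\le m$ and $\varepsilon\le1/2$, Algorithm 1 achieves (Op) and (Sig) with probability $0.9$. It uses $O(bm+kn)$ words and $O(\varepsilon^{-1/2}\log(m/(b\varepsilon)))$ passes.*

### 4.2 Frobenius norm

Assume $\tau>0$ and $2k<m$, since for $2k\ge m$ the matrix fits in memory. Let $G=M^\top M$, and let $\nu\ge1$ be a parameter. We first compute $\hat\tau\in[\tau,41\tau]$ and set $\eta=\varepsilon\hat\tau/(300k)$. It then suffices to resolve the spectrum of $G$ to within $O(\eta)$.

At a threshold $\theta$, a polynomial filter does this in about $\sqrt{\theta/\eta}$ passes. We replace $G$ by a rational function of $G$ that magnifies the spectrum near $\theta$, and evaluate this function with the help of a coarse sketch. Since $\theta/\eta\le600/\varepsilon$ for all our thresholds, no sketch is needed once $\nu\ge100\varepsilon^{-1/2}$. We may therefore assume $\nu\le100\varepsilon^{-1/2}$.

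For $\theta\in[\eta,2\hat\tau/k]$, let

$$
\delta=\frac1{40\nu^2},\qquad \xi=\frac{\eta}{2\|M\|_F^2+2\theta}.
$$

In the next two lemmas, the failure probability can be made any inverse polynomial in $n/\varepsilon$.

**Lemma 7** *There is a function $f\ge-1/2$ on $[0,\|M\|_F^2]$ such that $f(x)\ge2\delta$ for $x\ge\theta+\eta$ and $f(x)\le-2\delta$ for $x\le\theta-\eta$. With high probability, one can construct an implicit real symmetric matrix $F$ with $\|F-f(G)\|_2\le\xi\delta/2$. The construction, and each product of $F$ with an $n\times2k$ matrix, take $\tilde O(1)$ passes and $O(k(m+n))+\tilde O(k^2/(\varepsilon^2\nu^4))$ words.*

Let $Z_\theta$ be the range of $T_q(I+2F)\Omega$, where $\Omega$ is a fresh $n\times2k$ Gaussian matrix and $q=\tilde O(\nu)$. If necessary, complete it to dimension $2k$.

**Lemma 8** *With high probability, both statements below hold.*

*(a) If $\lambda_{2k}\ge\theta+\eta$, all Ritz values of $G$ on $Z_\theta$ are at least $\theta-2\eta$.*

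*(b) If $\lambda_{2k+1}\le\theta-\eta$, every unit vector in the span of the eigenvectors of $G$ with eigenvalue at least $\theta+\eta$ is within distance $\xi$ of $Z_\theta$.*

---

**Algorithm 2** Sketched rational filtering

**Input:** $M$, $k$, $\varepsilon$, $\nu$

1. Compute $\hat\tau$ and $\eta$.
2. Call $\theta$ *accepted* if all Ritz values of $G$ on $Z_\theta$ are at least $\theta-2\eta$. By bisection over the multiples of $\eta$ in $[\eta,\hat\tau/k+4\eta]$, find an accepted $\theta$ such that $\theta+\eta$ is rejected.
3. $Y\leftarrow$ the top $k$ Ritz vectors of $G$ on $Z_\theta+Z_{\theta+3\eta}$.

**Output:** $\hat M=(MY)Y^\top$

---

**Theorem 9** *For $\tau>0$, $\varepsilon<1$ and $\nu\ge1$, Algorithm 2 achieves (Fr) with probability $0.9$. It makes $\tilde O(\nu)$ passes and uses $O(k(m+n))+\tilde O(k^2/(\varepsilon^2\nu^4))$ words.*

In particular, $O(k(m+n))$ words suffice with $\tilde O(1+(k/(n\varepsilon^2))^{1/4})$ passes.

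### 4.3 Required memory in bits

Theorems 6 and 9 count words, whereas Theorem 5 counts bits. Algorithm 1 can be run in exact integer arithmetic with $O(p\log n)$ bits per number, where $p$ is its number of passes. Both bounds for (Op) then hold in the same model.

**Corollary 10** *There are constants $\varepsilon_0,c_2>0$ such that the following holds. If $\varepsilon\le\varepsilon_0$ and*

$$
c_2\,kn\,\varepsilon^{-1/2}\log^2n\ \le\ S\ \le\ \varepsilon^3m^2/\log n,
$$

*then the least number of passes with which (Op) can be achieved in the bit model is $\Theta(\varepsilon^{-1/2}\log(m^2/S))$.*

## 5 Conclusion

When columns arrive in an arbitrary order, high accuracy with limited memory costs polynomially many passes. For the operator norm, in the range of Corollary 10, no streaming algorithm improves on Chebyshev iteration by more than a constant factor. For the Frobenius norm, sketching does reduce the number of passes.

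Three questions remain open. The exponent for (Fr) is not determined. We have analyzed Algorithm 2 only in the word model. Finally, our lower bounds do not cover columns that arrive in a random order.

## References

[BBCR10] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC 2010.

[BCW22] A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC 2022.

[BN23] A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS 2023.

[BS60] H. Busemann, E. Straus. Area and normality. Pacific J. Math., 1960.

[BWZ16] C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC 2016.

[CC09] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. GAFA, 2009.

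[CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. ICALP 2016.

[DKS19] Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT 2019.

[DMY25] M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA 2025.

[Ede88] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.

[Gar07] R. Gardner. The dual Brunn–Minkowski theory for bounded Borel sets: dual affine quermassintegrals and inequalities. Adv. Math., 2007.

[Gri91] E. Grinberg. Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. Math. Ann., 1991.

[HMT11] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC 2011.

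[KW23] P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. NeurIPS 2023.

[MM15] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS 2015.

[Pol09] E. Polizzi. Density-matrix-based algorithm for solving eigenvalue problems. Phys. Rev. B, 2009.

[PX24] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS 2024.

[Rut70] H. Rutishauser. Simultaneous iteration method for symmetric matrices. Numer. Math., 1970.

[SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 2012.

[Woo14] D. Woodruff. Low rank approximation lower bounds in row-update streams. NIPS 2014.

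[YLP15] S.-Y. Yun, M. Lelarge, A. Proutiere. Fast and memory optimal low-rank matrix approximation. NIPS 2015.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Given $u$, the spaces $A'=A\cap u^\perp$ and $B'=B\cap u^\perp$ are independent uniform $(d-1)$-dimensional subspaces of $u^\perp$. Fix $B'$, and write $A'$ as the range of an $(N-1)\times(d-1)$ Gaussian matrix $X$. Let $X_2$ be its $(N-d)\times(d-1)$ block orthogonal to $B'$.

We have $\sqrt{N-d}-\sqrt d\ge\gamma\sqrt{N/2}$ and $\gamma\sqrt N\ge20$. By the Gaussian singular value bounds [Ver12, Corollary 5.35], with probability $1-2e^{-8}$,

$$
s_{\min}(X_2)\ge\gamma\sqrt{N/2}-4\ge\tfrac12\gamma\sqrt N,\qquad \|X\|_2\le\sqrt N+\sqrt{N/2}+4\le2\sqrt N .
$$

Every unit vector of $A'$ is then at distance at least $\gamma/4$ from $B'$. Therefore

$$
\|P_{A'}+P_{B'}\|_2\le1+\|P_{B'}P_{A'}\|_2\le1+\sqrt{1-\gamma^2/16}\le2-\gamma^2/32 .\qquad∎
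$$

### A.2 Proof of Lemma 2

We use the following inequality [BS60, Gri91]. The version for bounded Borel sets is in [Gar07].

**Proposition 11** *Let $\kappa_j$ be the volume of the unit ball of $\mathbb R^j$. For a bounded Borel set $K\subset\mathbb R^N$ and a uniform $d$-dimensional subspace $A$, with $1\le d<N$,*

$$
\mathbb E\Big[\big(\mathrm{vol}_d(K\cap A)/\kappa_d\big)^N\Big]\le\big(\mathrm{vol}_N(K)/\kappa_N\big)^d .
$$

Let $\phi\ge0$ be a bounded Borel function on the sphere, and take $K=\{tv:\|v\|=1,\ 0\le t\le\phi(v)^{1/N}\}$. By rotation invariance, $u$ is uniform on the unit sphere of $A$ given $A$. In polar coordinates, Proposition 11 thus reads

$$
\mathbb E\Big[\big(\mathbb E[\phi(u)^{d/N}\mid A]\big)^N\Big]\le(\mathbb E\,\phi(u))^d .
\tag{2}
$$

For a value $\pi$ of positive probability, define

$$
\phi_\pi(u)=\frac{\mathbb P(\pi\mid u)}{\mathbb P(\pi)},\qquad
\psi_\pi(A)=\frac{\mathbb P(\pi\mid A)}{\mathbb P(\pi)},\qquad
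h_\pi(u,A)=\frac{\mathbb P(\pi\mid u,A)}{\mathbb P(\pi)} .
$$

These functions are bounded and have mean one. Hölder's inequality and (2) give

$$
\mathbb E\big[\phi_\pi^{d/N}\psi_\pi^{1-1/N}\big]\le\big\|\mathbb E[\phi_\pi^{d/N}\mid A]\big\|_{L^N}\,(\mathbb E\psi_\pi)^{1-1/N}\le1 .
$$

The law of $(u,A)$ given $\Pi=\pi$ has density $h_\pi$. By Jensen's inequality,

$$
\mathbb E\Big[\log\frac{\phi_\pi^{d/N}\psi_\pi^{1-1/N}}{h_\pi}\ \Big|\ \Pi=\pi\Big]\le0 .
$$

Averaging over $\pi$ yields

$$
\frac dNI(u;\Pi)+\Big(1-\frac1N\Big)I(A;\Pi)\le I(u,A;\Pi)=I(A;\Pi)+I(u;\Pi\mid A).\qquad∎
$$

### A.3 Proof of Lemma 3

Let $w$ be a message of Alice, and let $\Pi'$ be the transcript before it. Since $w$ is a function of $(A,\Pi')$, we have $I(u;w\mid A,\Pi')=0$.

Given $u$, the inputs $A$ and $B$ are independent. Each value of $\Pi'$ corresponds to a product set of inputs, so they remain independent given $(u,\Pi')$. Hence $I(B;w\mid u,\Pi')=0$, and

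$$
I(u;w\mid B,\Pi')\le I(u,B;w\mid\Pi')=I(u;w\mid\Pi').
$$

The same holds for Bob's messages with $A$ and $B$ exchanged. Summing over all messages with the chain rule proves the lemma. ∎

### A.4 Proof of Theorem 4

By conditioning on the random bits, we may assume that the protocol is deterministic. Let $\Pi_t$ consist of the first $t$ messages, so that $H(\Pi_t)\le tS$. Set

$$
J_t=I(u;\Pi_t),\qquad a_t=I(u;\Pi_t\mid A),\qquad b_t=I(u;\Pi_t\mid B).
$$

Suppose that Alice sends message $t$; the other case is symmetric. Then $a_t=a_{t-1}$. We apply Lemma 2 for $A$, then Lemma 3, then Lemma 2 for $B$:

$$
\frac dNJ_t\le a_{t-1}+\frac{tS}N\le J_{t-1}-b_{t-1}+\frac{tS}N\le\Big(1-\frac dN\Big)J_{t-1}+\frac{2tS}N .
$$

With $\rho=(N-d)/d=(1+\gamma)/(1-\gamma)$, this says $J_t\le\rho J_{t-1}+2tS/d$. Since $J_0=0$ and $\sum_{t\ge1}t\rho^{-t}=(1-\gamma^2)/(4\gamma^2)$,

$$
J_R\le\frac{2S}{d}\cdot\frac{1-\gamma^2}{4\gamma^2}\,\rho^R\le\frac{2S\rho^R}{\gamma^2N}.
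\tag{3}
$$

Let $x$ be a standard Gaussian vector with direction $u$. For a fixed projector $Q$ of rank at most $k$, we have $N\|Qu\|^2=\mathbb E[\|Qx\|^2\mid u]$. Jensen's inequality gives

$$
\mathbb E\,e^{N\|Qu\|^2/4}\le\mathbb E\,e^{\|Qx\|^2/4}\le2^{k/2}.
$$

Applying the variational formula for relative entropy to each value of the transcript, we get

$$
\frac N4\,\mathbb E\|Qu\|^2\le J_R+\frac k2\log2 .
$$

Together with (3), this proves the theorem. ∎

### A.5 Proof of Theorem 5

In each part we choose $N\le m/4$ and $\gamma_0\le1/4$ with $\gamma_0^2N\ge400$. We then pick $\gamma\in[\gamma_0,2\gamma_0]$ so that $d$ is an integer. Note that $g\ge6/N$, $m\ge6400$ and $\rho^{2p}\le e^{6\gamma p}$. With probability at least $0.66$, the algorithm succeeds and the event of Lemma 1 holds. We call this the good event.

*Rounding.* To run the algorithm on a real instance, each player multiplies her columns by $m^{10}$, rounds them, and pads with zeros. The output is rescaled and its padding is removed. After rescaling, rounding changes the instance by at most $m^{-9}$ in Frobenius norm. In part (ii), it changes $M^{(k)}$ by $O(m^{-9}/g)$, by Wedin's perturbation theorem. The inequalities below leave room for these errors and for the additive tolerance in (Op).

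**Part (i).** Take $N=\lfloor m/4\rfloor$ and $\gamma_0=30\sqrt\varepsilon$, so that $g\ge14\varepsilon$. Since $S\ge m$, the claim is empty unless $\varepsilon^2m\ge1/c$. For small $c$, we may thus assume $\gamma_0^2N\ge400$ and $2/N\le g/8$.

Use the block diagonal instance $M=m^3I_{k-1}\oplus M_0$, for which $s_{k+1}(M)=s_2(M_0)$. Split $\hat M$ into the corresponding blocks $\hat M_{ij}$. On the good event, $s_{\min}(\hat M_{11})\ge m^3-2$, and both off-diagonal blocks have norm at most $2$. The Schur complement

$$
\hat M_0=\hat M_{22}-\hat M_{21}\hat M_{11}^{-1}\hat M_{12}
$$

therefore has rank at most one and is within $5m^{-3}$ of $\hat M_{22}$. For $k=1$, simply take $\hat M_0=\hat M$.

Let $Q$ project onto the range of $\hat M_0$, with $Q=0$ if $\hat M_{11}$ is singular. On the good event,

$$
2\|(I-Q)u\|^2\le\|M_0-\hat M_0\|_2^2\le2(1+\varepsilon)^2(1-g)+g/2\le2-g .
$$

Hence $\mathbb E\|Qu\|^2\ge g/4$. Theorem 4 with rank one gives $e^{6\gamma p}\ge\gamma^4N^2/(4096S)$, which proves (i).

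**Planting $k$ directions.** Using shared random bits, the players draw a uniform $(k-1)$-dimensional subspace $W$ of $\mathbb R^{N+k-1}$ and identify $W^\perp$ with $\mathbb R^N$. They run the algorithm on $M=[P_{A+W},P_{B+W}]$.

Let $U=W+\mathrm{span}(u)$. On the event of Lemma 1, $MM^\top$ equals $2I$ on $U$ and has norm at most $2(1-g)$ on $U^\perp$. Moreover $\tau=2(d-1)\le N$.

Let $Q$ project onto the column space of $\hat M$. Rotations within $U$ preserve $M$ and the joint law, so $u$ is uniform on the unit sphere of $U$ given $(M,U)$. Thus $\mathbb E\|Qu\|^2=\mathbb E\,\mathrm{tr}(QP_U)/k$. Also $\|Qu\|\le\|Q'u\|$, where $Q'$ projects onto the image of $P_{W^\perp}Q$, and Theorem 4 applies to $Q'$.

Suppose now that $k\le N/20$ and that $\mathrm{tr}(QP_U)\ge0.49k$ on the good event. Then $0.3\le0.1+8Se^{6\gamma p}/(\gamma^2N^2)$, that is,

$$
S\ge\gamma^2N^2e^{-6\gamma p}/40 .
\tag{4}
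$$

**Part (ii).** Take $N$ and $\gamma_0$ as in (i), so that $k\le N/20$. The claim is empty unless $\varepsilon m\ge1/c$, so we may assume $\gamma_0^2N\ge400$. On the good event, $s_{k+1}\le(1-7\varepsilon)s_k$, and the gap condition of (Sig) survives rounding. Then

$$
2\big(k-\mathrm{tr}(QP_U)\big)=\|(I-Q)M^{(k)}\|_F^2\le\|M^{(k)}-\hat M\|_F^2\le1.02k .
$$

So (4) holds, which proves (ii).

**Part (iii).** Take $\gamma_0=1/(4p)$ and $N=\lfloor\min\{m/4,\ \gamma_0^2k/(128\varepsilon)\}\rfloor$. We must show that $S=\Omega(\gamma_0^2(N+1)^2)$. If $N<20k$ or $\gamma_0^2N<400$, this follows from $S\ge km$.

Otherwise, on the good event,

$$
2g\big(k-\mathrm{tr}(QP_U)\big)\le2k-\mathrm{tr}(QMM^\top)=\|(I-Q)M\|_F^2-\tau\le\varepsilon N+m^{-8}\le gk .
$$

So (4) holds, and $6\gamma p\le3$. ∎

### A.6 Proof of Theorem 6

We start with a standard observation on subspace iteration.

**Lemma 12** *Let $\Phi=V\Phi_1V^\top+V_\perp\Phi_2V_\perp^\top$, where $[V,V_\perp]$ is orthogonal and $\Phi_1$ is invertible. Suppose that $V^\top\Omega$ has full row rank and $\|\Omega\|_2\|(V^\top\Omega)^+\|_2\le L$. Then the range of $\Phi\Omega$ contains the columns of $V+V_\perp\Phi_2E\Phi_1^{-1}$, for some $E$ with $\|E\|_2\le L$.*

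**Proof:** Multiply $\Phi\Omega$ on the right by $(V^\top\Omega)^+\Phi_1^{-1}$. ∎

Let $V$ consist of the top $k+1$ eigenvectors of $\Gamma$. By the subgaussian singular value bounds [Ver12, Theorem 5.39], the hypothesis on $\Omega$ holds with $L=O(\sqrt{m/b})$, with probability $0.9$. It then holds for every subset of these eigenvectors. The rest of the proof is deterministic.

Let $\lambda=\lambda_{k+1}$. If $\lambda=0$, Lemma 12 shows that Line 2 finds the range of $M$. We assume $\lambda>0$.

*Locating $\lambda$.* Suppose that a polynomial $\varphi$ is positive and increasing on $[\lambda,\infty)$, and that

$$
|\varphi(x)|\le\frac{\sqrt{\delta/8}}{L}\,\varphi(\lambda)\qquad\text{for }0\le x\le(1-\delta/4)\lambda .
\tag{5}
$$

Lemma 12 provides a $(k+1)$-dimensional subspace of the range of $\varphi(\Gamma)\Omega$. Each of its unit vectors has squared mass at most $\delta/8$ on eigenvalues below $(1-\delta/4)\lambda$. The $(k+1)$-th Ritz value therefore lies in $[(1-3\delta/8)\lambda,\lambda]$.

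In Line 2, (5) holds with $\delta=1$. In Line 3, assume by induction that $\mu\in[(1-\delta)\lambda,\lambda]$, so that $\theta\in[(1-2\delta)\lambda,(1-\delta)\lambda]$. The polynomial $\varphi(x)=T_q(2x/\theta-1)$ is bounded by one on $[0,\theta]$. For $x\ge\theta$ it equals $\cosh(q\,a(x))$, where $a(\theta)=0$ and $a'(x)=(x(x-\theta))^{-1/2}$. Hence

$$
a(\lambda)-a((1-\delta/4)\lambda)\ge\sqrt\delta/6,
$$

and (5) holds for the chosen $q$. This completes the induction. In Line 4, we get $\lambda\le\theta\le(1+e)\lambda$.

*The last filter.* Now let $V$ consist of the eigenvectors with eigenvalue at least $(1+e)\theta$, and let $\Lambda$ be the diagonal matrix of these eigenvalues. Let $Q$ project onto the range in Line 5.

The function $\varphi(x)/\sqrt x$ increases on $[\theta,\infty)$, and $\varphi((1+e)\theta)\ge\frac12\exp(q\sqrt e)$. Apply Lemma 12 to the at most $k$ eigenvectors with eigenvalue above $\theta$. For the chosen $q$,

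$$
\|(I-Q)V\Lambda^{1/2}\|_2\le\zeta\sqrt\theta,\qquad\text{where }\zeta=e^{3/2}/3 .
$$

It follows that $\|(I-Q)\Gamma^{1/2}\|_2\le2\sqrt\theta$.

Let $Y$ hold the Ritz vectors beyond the first $k$, and let $\Theta$ hold their Ritz values. By interlacing, $\|\Theta\|_2\le\theta$. The residual $\Gamma Y-Y\Theta=(I-Q)\Gamma Y$ thus has norm at most $2\theta$. The matrix $D=\Lambda^{1/2}V^\top Y$ satisfies

$$
\Lambda D-D\Theta=\Lambda^{1/2}V^\top(I-Q)\Gamma Y .
$$

Hence $(1+e)\theta\|D\|_2\le\theta\|D\|_2+2\zeta\theta^{3/2}$, so $\|D\|_2\le2\zeta\sqrt\theta/e$. Since $I-P=(I-Q)+YY^\top$, we conclude that

$$
\|(I-P)V\Lambda^{1/2}\|_2^2\le e\theta,\qquad \|(I-P)M\|_2^2\le(1+2e)\theta .
\tag{6}
$$

The derivation of (6) used only $\theta\ge\lambda$. With $\theta\le(1+e)\lambda$, it gives (Op).

Under the gap condition of (Sig), $V$ consists of the top $k$ eigenvectors. Then (6) gives $\|PV_\perp\|_F^2\le\|(I-P)V\|_F^2\le ke$, and

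$$
\|PM-M^{(k)}\|_F^2=\|(I-P)M^{(k)}\|_F^2+\|P(M-M^{(k)})\|_F^2\le2ke\theta\le\tfrac12\|M^{(k)}\|_F^2 .
$$

The Chebyshev recurrence stores $O(1)$ blocks of size $m\times b$, and the right factor of the output takes $kn$ words. The degrees grow geometrically, so the number of passes is of the order of the last degree. ∎

### A.7 Proof of Lemma 7

If $\theta\le\nu^2\eta$, take $f(x)=(x-\theta)/(2\theta)$ and $F=f(G)$. We now assume that $\omega=\nu^2\eta/\theta<1$.

*The filter.* Let $y_j=2^j\nu^2\eta$ for $0\le j\le J$, where $J$ is the first index with $y_J\ge\|M\|_F^2+\theta$. Set $z_j=\theta+\mathrm iy_j$ and

$$
f(x)=\frac18\sum_j\frac{y_j(x-\theta)}{(x-\theta)^2+y_j^2}=-\frac18\sum_jy_j\,\mathrm{Re}\,\frac1{z_j-x}.
$$

Let $t=|x-\theta|$. Each term of the first sum has the sign of $x-\theta$ and magnitude at most $\min\{y_j/t,t/y_j\}$. Hence $|f|\le1/2$.

If $\eta\le t\le y_0$, the term $j=0$ has magnitude at least $1/(2\nu^2)$. If $y_0\le t\le y_J$, some term has magnitude at least $2/5$. So $|f|\ge2\delta$ for $t\ge\eta$. It remains to apply $(z-G)^{-1}$ for each $z=z_j$.

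*The sketch.* Let $\Sigma=(G+\theta I)^{1/2}$ and $r=3\hat\tau/\theta\ge k$. The matrix $X=M\Sigma^{-1}$ satisfies $\|X\|_2\le1$ and $\|X\|_F^2\le k+\tau/\theta\le r$.

Pad $m$ to a power of two. Let $\Psi$ apply random signs and a normalized Hadamard transform, and then sample and rescale $D=\tilde O(r/\omega^2)$ independent uniform rows. Storing $\Psi$ takes $O(m+D)$ words.

By Hoeffding's inequality for vector sums, with high probability each transformed row of a fixed matrix carries an $\tilde O(1/m)$ fraction of its squared Frobenius norm. We use this for $X$ and for $M-M^{(k)}$. With the matrix Bernstein inequality [Tro12], we obtain

$$
\|X^\top(I-\Psi^\top\Psi)X\|_2\le\omega/12,\qquad\|\Psi(M-M^{(k)})\|_F^2=\tilde O(\tau).
\tag{7}
$$

Put $\tilde M=\Psi M$, $E=G-\tilde M^\top\tilde M$ and $K=\tilde M\tilde M^\top$. One pass multiplies $K$ by a $D\times\tilde O(r)$ matrix. Beyond $O(m)$ words, this needs

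$$
\tilde O(Dr)=\tilde O(r^2/\omega^2)=\tilde O\big(k^2/(\varepsilon^2\nu^4)\big)\ \text{words.}
$$

*Outer series.* We have

$$
\|\Sigma(z-G)^{-1}\Sigma\|_2\le\sup_{x\ge0}\frac{x+\theta}{|z-x|}\le\frac3\omega .
$$

By (7), $\|\Sigma^{-1}E\Sigma^{-1}\|_2\le\omega/12$. So $W=(z-\tilde M^\top\tilde M)^{-1}$ satisfies $\|\Sigma W\Sigma\|_2\le4/\omega$. Moreover,

$$
(z-G)^{-1}=\sum_{i\ge0}(WE)^iW,\qquad W=z^{-1}\big(I+\tilde M^\top(z-K)^{-1}\tilde M\big).
\tag{8}
$$

After multiplication by $\Sigma$ on both sides, the series converges with ratio $1/3$.

*Inner series.* For a $D\times2j$ Gaussian matrix $\Omega'$, one pass gives the Nyström approximation

$$
CC^\top=K\Omega'(\Omega'^\top K\Omega')^+\Omega'^\top K .
$$

Let $R=K-CC^\top$. Apply [HMT11, Corollary 10.9] to $K^{1/2}$. For $j\ge\max\{2k,4\}$, with probability $1-6e^{-j}$,

$$
\|R\|_2=O\Big(s_{j+1}(K)+\frac1j\sum_{i>j}s_i(K)\Big)=O\Big(\frac1j\sum_{i>k}s_i(K)\Big).
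$$

If $2j\ge D$, then $R=0$. By (7), some $j=\tilde O(r)$ gives $\|R\|_2\le\theta/2\le|z|/2$.

Let $N_t=\sum_{i<t}z^{-i-1}R^i$. Then $N_t^{-1}=z-R+O(|z|2^{-t})$ in operator norm. Since $\|(z-K)^{-1}\|_2\le1/y_0$, the matrix

$$
(N_t^{-1}-CC^\top)^{-1}=N_t+N_tC(I-C^\top N_tC)^{-1}C^\top N_t
$$

exists for $t\ge\log_2(|z|/y_0)+O(1)$. It approximates $(z-K)^{-1}$ within $O(|z|2^{-t}/y_0^2)$, and it can be applied in $O(t)$ passes within the stated memory.

Substitute this matrix in (8), truncate the outer series after $t$ terms, and use the result to define $F$. Each approximate resolvent is a fixed complex symmetric matrix, so $F$ is real symmetric. Once $t$ is logarithmically large, the perturbed outer series still has ratio at most $1/2$. The total error is then $2^{-t}$ times a polynomial in $n\|M\|_F^2/(\varepsilon\tau)$. Hence $t=\tilde O(1)$ suffices. ∎

### A.8 Proof of Lemma 8

The spectrum of $F$ lies in $[-1,\infty)$. The polynomial $T_q(1+2x)$ is bounded by one on $[-1,0]$, is positive for $x>0$, and is at least $\frac12\exp(q\sqrt\delta)$ for $x\ge\delta$.

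Let $V$ hold the top $2k$ eigenvectors of $F$. With high probability, $L=\|\Omega\|_2/s_{\min}(V^\top\Omega)$ is polynomially bounded [Ede88]. Choose $q=\tilde O(\nu)$ so that $2L\exp(-q\sqrt\delta)\le\xi/2$.

We also use the Davis–Kahan theorem in the following form. If spectral projectors of $F$ and of $f(G)$ correspond to half-lines at distance at least $\delta$, their product has norm at most $\|F-f(G)\|_2/\delta\le\xi/2$.

(a) Here $F$ has at least $2k$ eigenvalues above $\delta$. For any $a$, the vector $T_q(I+2F)\Omega a$ has norm at least $\frac12\exp(q\sqrt\delta)\,s_{\min}(V^\top\Omega)\|a\|$. Its component on the nonpositive eigenvalues of $F$ has norm at most $\|\Omega\|_2\|a\|$. So a unit vector of $Z_\theta$ has a component of norm at most $\xi/2$ there.

By Davis–Kahan, its component on the eigenvalues of $G$ below $\theta-\eta$ has norm at most $\xi$. Its Rayleigh quotient is therefore at least $(\theta-\eta)(1-\xi^2)\ge\theta-2\eta$.

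(b) Here $F$ has at most $2k$ positive eigenvalues. Apply Lemma 12 to the corresponding eigenvectors. Every unit vector in the spectral subspace of $F$ for $[\delta,\infty)$ is then within $\xi/2$ of $Z_\theta$. By Davis–Kahan, the vectors in the statement are within $\xi/2$ of that subspace. ∎

### A.9 Proof of Theorem 9

Let $Q$ project onto the range of $M\Omega$, where $\Omega$ is an $n\times(2k+1)$ Gaussian matrix. By [HMT11, Theorem 10.5 and its proof], $\mathbb E\|(I-Q)M\|_F^2\le2\tau$. Two passes give $\hat\tau=\|M-(QM)^{(k)}\|_F^2$, which satisfies

$$
\tau\le\hat\tau\le\|(I-Q)M\|_F^2+\tau .
$$

So $\hat\tau\le41\tau$ with probability $0.95$. We also assume that Lemmas 7 and 8 hold in all $O(\log(2/\varepsilon))$ calls.

The threshold $\eta$ is always accepted. The largest threshold is always rejected, because $\lambda_{2k}\le\tau/k$. The bisection therefore succeeds. Since $\theta+\eta$ is rejected, Lemma 8(a) gives $\lambda_{2k}<\theta+2\eta$. Hence Lemma 8(b) applies at the threshold $\theta+3\eta$.

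Let $V$ be the span of the eigenvectors of $G$ with eigenvalue at least $\theta+4\eta$, and set

$$
Z^*=V\oplus(Z_\theta\cap V^\perp).
$$

This space has dimension at least $2k$, and the compression of $G$ to it is block diagonal. Since $\theta$ is accepted, the second block is at least $\theta-2\eta$. For $i\le2k$, the $i$-th Ritz value on $Z^*$ is thus at least $\lambda_i-6\eta$.

Every unit vector of $Z^*$ is within $\xi<1$ of $Z=Z_\theta+Z_{\theta+3\eta}$. Projection onto $Z$ is therefore injective on $Z^*$, and it lowers Rayleigh quotients by at most $2\xi\|G\|_2\le\eta$. So the $i$-th Ritz value on $Z$ is at least $\lambda_i-7\eta$, and

$$
\|M-MYY^\top\|_F^2\le\tau+7k\eta\le(1+\varepsilon)\tau .
$$

Only $O(1)$ subspaces are stored at any time. The bounds on passes and memory follow from Lemma 7. ∎

### A.10 Proof of Corollary 10

The assumptions imply $k\le m/2$, $\varepsilon\ge1/m$ and $\varepsilon^2m^2/S\ge(m^2/S)^{1/3}\ge1/\varepsilon_0$. For small $\varepsilon_0$, Theorem 5(i) gives the lower bound.

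For the upper bound, round $\varepsilon$ down to a power of two and modify Algorithm 1 in three ways.

- If Line 2 returns $\mu<1/4$, then $\lambda_{k+1}\le1/2$. Skip Line 3 and use $\theta=1/2$ in the last filter. By (6), the error is below $0.8$.
- Otherwise, round each $\mu$ down to a multiple of $\varepsilon/2^{10}$. The induction in Section A.6 has a slack of $\delta\lambda/8$, which absorbs this. Every threshold is then a rational number with $O(\log n)$ bits.
- Round the final Ritz vectors to $O(\log n)$ bits before computing the right factor. This adds at most $0.1$ to the error.

After clearing denominators, a recurrence of degree $q$ involves integers of $O(q\log n)$ bits. So do the two $b\times b$ matrices that define the Ritz problem. Since $q=O(\varepsilon^{-1/2}\log n)$, the state has $O(bm\varepsilon^{-1/2}\log^2n+kn\log n)$ bits.

We can therefore take $b$ of order $S\sqrt\varepsilon/(m\log^2n)$, which is at least $c_1k$ when $c_2$ is large. Since $m^2/S\ge\varepsilon^{-3}\log n$, we have $\log(m/(b\varepsilon))=O(\log(m^2/S))$. Theorem 6 gives the claimed number of passes. ∎
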